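# Finite-State LoCo: Optimal Error Memory for Deterministic Low-Bit Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-bit gradient communication relies on error feedback, which stores one residual per parameter on every node. The LoCo adaptor of Xie, Lin, Toh and Zhou rounds this residual deterministically to save memory. However, its convergence theorem for accuracy $\epsilon$ asks for about $4\log_2(1/\epsilon)$ stored bits per coordinate, and for bounded gradients. We determine how many bits are needed. Under bounded variance, $(1+o(1))\log_2(1/\epsilon)$ bits and one-bit messages suffice for SGD and Adam-family optimizers to keep their $O(\epsilon^{-4})$ complexity, with linear speedup and no gradient bound. With constant-length messages, no deterministic element-wise adaptor can improve the coefficient $1$. When the noise has only a finite $q$-th moment, $1<q<2$, we obtain the optimal convergence exponent with $\frac{q}{2(q-1)}\log_2(1/\epsilon)+O(1)$ bits. This is optimal up to an additive constant among finite-state adaptors that make SGD converge from every initial state.

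## 1 Introduction

Large models are trained on many nodes that exchange gradients at every iteration. Quantization makes this exchange cheaper, and error feedback [2] repairs the lost information by carrying each quantization residual into the next iteration. The residual is as large as the model, so its precision determines the memory cost of the method.

LoCo [1] sends $p$-bit gradients and stores a $p_e$-bit residual, rounding both to the nearest grid point. Theorems 1 and 2 of [1] state an $O(\epsilon^{-4})$ complexity for SGD and Adam-family optimizers. They require a residual scale $s_e=\Omega(\epsilon^{-4})$ and $2^{p_e}\ge T_c\alpha\beta s_ec_\infty$. Here $c_\infty$ bounds the gradients, $T_c$ is a reset period, and $\alpha,\beta$ are constants. For fixed positive constants, this means
$$p_e\ge 4\log_2(1/\epsilon)-O(1).$$
The quantizer range must also be comparable to $c_\infty$, and the leading term of the bound contains $\sqrt d\,c_\infty$, which does not decrease with the number $N$ of nodes. Removing the gradient bound for the Adam family is left open in [1].

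**Contribution.** We analyze LoCo with a saturating buffer and no reset, and we prove matching lower bounds on its memory.

First, under bounded variance, we reduce the memory to $\log_2(1/\epsilon)+\log_2\log_2(1/\epsilon)+O(1)$ bits. For any quantizer range $R$, including plain signs $\pm R$, SGD then needs
$$O\left(\frac{L\Delta\sigma^2}{N\epsilon^4}+\frac{L\Delta(\sigma^2/R+\sqrt dR)}{\epsilon^3}\right)$$
iterations (Theorem 1). Here $L$ is the smoothness constant, $\Delta$ the initial gap, and $\sigma^2$ the variance. The leading term does not depend on the dimension or the quantizer. No gradient bound is needed, and the result extends to Adam-family optimizers (Theorem 2) and to infinite-variance noise.

Second, we show that these memory sizes are optimal (Theorem 3). One lower bound allows arbitrary time-dependent encoders, decoders and optimizers. The other uses only i.i.d. additive noise and identifies the coefficient $\frac{q}{2(q-1)}$ for every moment order $q\in(1,2]$.

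## 2 Preliminary and Related Work

### 2.1 Communication-efficient Training

QSGD [16] and IntSGD [17] obtain unbiased messages through random rounding. Majority vote over signs is deterministic, but its heavy-tailed analysis in [10] assumes symmetric unimodal noise.

Without compression, the dimension-free sample complexity under bounded variance is $\Theta(L\Delta\sigma^2\epsilon^{-4})$ [11]. With a finite $q$-th moment, the optimal order for zero-respecting methods is $\epsilon^{-(3q-2)/(q-1)}$ [12].

### 2.2 Error-feedback Compression

The classical analyses [3], [4] use contractive compressors and exact residuals. EF21-SGDM [5] needs no gradient bound and keeps full-precision local states.

A quantizer with a fixed range is not uniformly contractive, so it is closer to clipping. U-Clip [8] feeds back the clipped part of the gradient. Its theory covers convex objectives with bounded gradients, a threshold above the mean gradient, and an exact buffer. Clip21-SGD2M [9] allows small thresholds and heterogeneous data, with sub-Gaussian noise and real-valued messages and states.

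### 2.3 Compression of the Error Buffer

Apart from [1], the closest results are ConEF [6] and MicroAdam [7]. Both assume bounded gradients and an unbiased random buffer compressor, whose variance enters the leading term of the rate. Randomly rounded buffers also appear in binary-weight training [18]. Our lower bounds do not apply to random rounding. They measure the memory cost of deterministic rounding, as used in LoCo.

### 2.4 Techniques Used from Earlier Work

Our proofs use virtual iterates [3], [4], the moving-average view of Adam [13], and the truncation level of clipped SGD [12]. The single-node buffer estimate follows Kingman's quadratic argument for queues [14]. The lower bounds use Le Cam's two-point method and the cycle structure of finite automata, which is familiar from finite-memory prediction [15].

## 3 Low-Bit Communication Adaptor

Scalar operations act element-wise, $\|\cdot\|$ is the Euclidean norm, and $x^+=\max\{x,0\}$. The map $\operatorname{clip}_C$ projects onto $[-C,C]$.

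> **Algorithm 1: Finite-state LoCo**
>
> **Input:** $\theta_0$, range $R$, capacity $B$, buffers $e_0^n=0$.
>
> For $k=0,\dots,T-1$, on each node $n$:
>
> **Step 1. Gradient quantization.** Sample $g_k^n$ at $\theta_k$. Set $h_k^n=g_k^n+e_k^n$ and $y_k^n=Q(h_k^n)$.
>
> **Step 2. Error update.** Set $z_{k+1}^n=\operatorname{clip}_{R+B}(h_k^n-y_k^n)$ and store $e_{k+1}^n=\operatorname{rd}(z_{k+1}^n)$.
>
> **Step 3. Model update.** Pass $\tilde g_k=\frac1N\sum_n y_k^n$ to the optimizer.

The adaptor keeps only $e_k^n$ between iterations.

### 3.1 Low-bit Gradient Estimation

We allow any deterministic quantizer satisfying
$$|Q(h)|\le2R,\qquad |h-Q(h)|\le\max\{R,|h|-R\}.\tag{1}$$
The one-bit map $Q(h)=R\operatorname{sign}(h)$, with $\operatorname{sign}(0)=1$, qualifies. So does the $p$-bit compressor of [1] for every $p\ge2$ and scale $s>0$, with $R=(2^{p-1}-1)/s$. Throughout, $r=R/3$.

### 3.2 Compensation Error Estimation

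Given $B\ge R$, a tolerance $0<\nu\le r$ and $q\in(1,2]$, the map $\operatorname{rd}$ sends $[-R-B,R+B]$ into itself and satisfies
$$|\operatorname{rd}(z)-z|\le\max\left\{\frac{\nu}{\sqrt d},\ r\left(\frac{(|z|-4r)^+}{B}\right)^{q-1}\right\}.\tag{2}$$
Fixed-point rounding with scale $s_e=\sqrt d/\nu$ satisfies (2). To save bits, we instead round to the nearest point of the following symmetric grid, restricted to $|z|\le R+B$:

- On $|z|\le5r$, the spacing is at most $\nu/\sqrt d$.
- On $|z|-4r\in[2^{-j}B,2^{1-j}B]$, the spacing is at most $r2^{-j(q-1)}$, for $1\le j\le\lceil\log_2(B/r)\rceil$.

The first piece needs $O(\sqrt dR/\nu)$ points, and piece $j$ needs $O(1+2^{-j(2-q)}B/r)$. Summing these counts gives
$$p_e\le\log_2\mathcal M+\log_2\min\left\{\frac1{2-q},\log_2\mathcal M\right\}+O(1),\qquad \mathcal M:=\frac BR+\frac{\sqrt dR}{\nu}.\tag{3}$$

### 3.3 Communication and Model Update

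Messages are aggregated as in [1]. The optimizer is
$$m_k=(1-\beta_1)m_{k-1}+\beta_1\tilde g_k,\qquad \theta_{k+1}=\theta_k-\eta\,v_k\circ m_k,\qquad m_{-1}=0,\tag{4}$$
where the pre-conditioner $v_k$ is a function of $\tilde g_0,\dots,\tilde g_k$. SGD is the case $\beta_1=1$, $v_k=\mathbf 1$.

### 3.4 Discussion and Comparison

Up to the number format of the buffer, Algorithm 1 is LoCo with averaging weight $\beta=1$ and no reset. The reset is omitted because a fixed reset period can prevent convergence.

To see this, run the algorithm of [1] with $\beta=1$, $d=N=1$ and no noise. Take $f(\theta)=a\sin\theta$, $\theta_0=0$ and $0<a<1/(4sT_c)$. If $s_e\ge1/(2a)$, the stored error grows by at most $2a$ per iteration while $\theta_k=0$. Between resets, therefore, $|h|\le2aT_c<1/(2s)$. Every message is zero, and $|f'(\theta_k)|=a$ forever. The assumptions of [1] hold for large $s_e$ and $p_e$, so its theorems cannot hold as $\epsilon\to0$ with $s$ and $T_c$ fixed.

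## 4 Convergence Guarantee

We minimize a possibly nonconvex function $f:\mathbb R^d\to\mathbb R$. Let $\mathbb E_k$ denote expectation given the history before iteration $k$.

**Assumption 1 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz, and $f(\theta_0)-\inf f\le\Delta$.

**Assumption 2 (Noise).** Given the history, the vectors $\xi_k^n=g_k^n-\nabla f(\theta_k)$ are independent across nodes. For some $q\in(1,2]$,
$$\mathbb E_k\xi_k^n=0,\qquad \mathbb E_k\|\xi_k^n\|_q^q\le\sigma^q.$$

**Assumption 3 (Pre-conditioner).** Every entry of $v_k$ lies in $[c_l,c_u]$, where $c_l>0$. We write $\kappa=c_u/c_l$.

For $q=2$, Assumption 2 is the usual variance bound. For $q<2$, a Euclidean moment bound implies it after multiplying $\sigma$ by $d^{1/q-1/2}$.

Given $R>0$ and $0<\epsilon\le R/(3\sqrt\kappa)$, set
$$\begin{gathered}
\nu=\frac{\epsilon}{2000\sqrt\kappa},\qquad \Lambda=\left(\frac\sigma\nu\right)^{\frac q{q-1}},\qquad B=\max\{R,\nu\Lambda\},\\
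\frac1\gamma=\frac B{N\nu}+6000\kappa\mathcal M,\qquad \eta=\frac{\gamma}{1000\sqrt\kappa Lc_u},\qquad T_*=\frac{10^6\kappa^{3/2}L\Delta}{\gamma\epsilon^2}.
\end{gathered}\tag{5}$$
The constants are not optimized. We also write $H(t)=|t|\min\{|t|,r\}$ and $\mathcal H(x)=\sum_iH(x_i)$.

### 4.1 LoCo-integrated SGD

**Theorem 1 (SGD convergence).** *Let Assumptions 1 and 2 hold. Run Algorithm 1 with SGD, using (1), (2) and (5) with $c_l=c_u=1$. For every $T\ge T_*$,*
$$\frac1T\sum_{k<T}\mathbb E\,\mathcal H(\nabla f(\theta_k))\le\frac{\epsilon^2}{16},\qquad \frac1T\sum_{k<T}\mathbb E\|\nabla f(\theta_k)\|\le\frac\epsilon2.\tag{6}$$
*Here $T_*=O\big(L\Delta\epsilon^{-2}(\Lambda/N+\mathcal M)\big)$, and the buffer size (3) suffices. If the buffers start at arbitrary stored values, both bounds hold with an additional term $O(1/T)$, whose constant depends on the other parameters.*

For $q=2$ and any fixed $R$, we have $\mathcal M=\Theta(1/\epsilon)$. This gives the bounds in the introduction. In the fixed-point format, the required scale drops from $s_e=\Omega(\epsilon^{-4})$ to $s_e=\Theta(\epsilon^{-1})$.

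For general $q$ and small $\epsilon$, choose $R=\nu\sqrt\Lambda\,d^{-1/4}$. Then
$$\mathcal M=2d^{1/4}\sqrt\Lambda,\qquad T_*=O\left(\frac{L\Delta}{\epsilon^2}\Big(\frac\Lambda N+d^{1/4}\sqrt\Lambda\Big)\right).\tag{7}$$
The speedup is linear for $N\le\sqrt\Lambda\,d^{-1/4}$, and $NT_*$ then has the optimal exponent $(3q-2)/(q-1)$ in $1/\epsilon$.

The squared-norm criterion of [1] follows under that paper's gradient bound. Indeed, $\|x\|_\infty\le c_\infty$ implies $\|x\|^2\le\max\{1,c_\infty/r\}\,\mathcal H(x)$.

### 4.2 LoCo-integrated Adam-family Optimizers

**Theorem 2 (Adam-family convergence).** *Let Assumptions 1–3 hold. Run Algorithm 1 with (1), (2), (4) and (5). Suppose that either*

1. *$\beta_1=\gamma$; or*
2. *$\beta_1\in[\gamma,1]$ and $\|v_k-v_{k-1}\|_\infty\le\gamma c_l/2$ for all $k\ge1$.*

*Then (6) holds for every $T\ge T_*$, where*
$$T_*=O\big(\kappa^{3/2}L\Delta\epsilon^{-2}(\Lambda/N+\kappa\mathcal M)\big).$$
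*The statements of Theorem 1 on buffer size and initial values also hold. In case 1, with zero initial buffers, $\frac1T\sum_{k<T}\mathbb E\|m_k\|^2\le2\epsilon^2$.*

Theorem 2 of [1] needs both a small $\beta_1$ and a slowly changing pre-conditioner, whereas one condition of either kind is enough here. For $q=2$, the leading term is $\kappa^{5/2}L\Delta\sigma^2/(N\epsilon^4)$, as in the full-precision analysis of [13].

For Adam, $v_k=(\hat v_k+\delta)^{-1/2}$, where $\hat v_k=(1-\beta_2)\hat v_{k-1}+\beta_2\tilde g_k^2$ and $\hat v_{-1}=0$. Since $|\tilde g_k|\le2R$, Assumption 3 holds automatically with $\kappa=\sqrt{1+4R^2/\delta}$. This is constant if $R$ and $\delta$ are fixed, or if $\delta$ is proportional to $R^2$. Case 1 permits any $\beta_2$. Case 2 permits a constant $\beta_1$ when $\beta_2\le\gamma c_l\delta^{3/2}/(4R^2)$.

### 4.3 Lower Bounds on the Error Memory

A *deterministic element-wise adaptor* maps each gradient coordinate to a $p$-bit message and a new $p_e$-bit state. The map may depend on the iteration, the node, the coordinate, and all earlier messages and states. The query points and the output $\hat\theta$ may be arbitrary functions of the messages and states produced so far.

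Such an adaptor is *finite-state* if two further conditions hold:

- Every node and coordinate applies one fixed map to its current state and gradient entry.
- The message is an integer $y$ with $|y|\le2^{p-1}$, decoded as $y/s$ for a fixed $s>0$.

Algorithm 1 is finite-state with either quantizer of Sec. 3.1.

**Theorem 3 (Necessary memory).** *Let $0<\epsilon\le\sqrt{L\Delta/2}$, and let $d$, $N$ and $T$ be arbitrary.*

*(a) Suppose that a deterministic element-wise adaptor and an optimizer guarantee $\mathbb E\|\nabla f(\hat\theta)\|<\epsilon$ under Assumptions 1 and 2. Then*
$$p+p_e>\log_2(\sigma/\epsilon)-1.$$
*This holds even if the guarantee is required only for stochastic gradients bounded by $\sigma+\epsilon$.*

*(b) Suppose that a finite-state adaptor and SGD with some constant step size guarantee $\frac1T\sum_{k<T}\mathbb E\|\nabla f(\theta_k)\|<\epsilon$ under Assumptions 1 and 2, from every initial state. Then*
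$$p+2p_e>\frac q{q-1}\log_2\frac{\sigma}{8\epsilon}-1.$$
*This holds even if the guarantee is required only for i.i.d. additive noise.*

The noise in (a) depends on the history, as Assumption 2 allows. Combining Theorem 3 with (3) and (7) gives the following.

**Corollary 1 (Optimal memory).** *Fix $p\ge1$, $q$, $d$, $N$ and $L,\Delta,\sigma>0$. As $\epsilon\to0$, the least memory for which the guarantee in Theorem 3(b) is achievable for some $T$ is*
$$p_e=\begin{cases}\dfrac{q}{2(q-1)}\log_2\dfrac1\epsilon+O(1),&1<q<2,\\[2mm] \log_2\dfrac1\epsilon+O\Big(\log\log\dfrac1\epsilon\Big),&q=2.\end{cases}$$
*For $q=2$, the same formula holds for the guarantee in Theorem 3(a). Algorithm 1 attains these sizes with one-bit messages and, from zero buffers, with the iteration count (7).*

### 4.4 Comparison of Communication-Efficient Methods

| Method | Stored error state | Gradient bound | Noise |
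|---|---|---|---|
| EF21-SGDM [5] | exact | no | finite variance |
| Clip21-SGD2M [9] | exact | no | sub-Gaussian |
| U-Clip [8] (convex) | exact | yes | bounded |
| ConEF [6] | unbiased random compression | yes | finite variance |
| MicroAdam [7] | unbiased random compression | yes | bounded |
| LoCo [1], as stated | deterministic, $4\log_2\frac1\epsilon$ bits | yes | finite variance |
| This paper | deterministic, $\frac{q}{2(q-1)}\log_2\frac1\epsilon$ bits | no | finite $q$-th moment |

Bit counts are per coordinate and to leading order. The results of [5] and [9] also allow heterogeneous data, which neither [1] nor this paper considers.

## 5 Conclusion

Deterministic element-wise error feedback needs about $\log_2(1/\epsilon)$ stored bits per coordinate under bounded variance. This amount already gives the full-precision leading complexity, without a gradient bound. For finite-state adaptors that work from every initial state, heavier tails raise the coefficient to $\frac q{2(q-1)}$. We leave open the $\log\log(1/\epsilon)$ gap at $q=2$, and the optimal memory of adaptors that encode many coordinates jointly.

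## References

[1] X. Xie, Z. Lin, K.-C. Toh, P. Zhou. LoCo: Low-bit communication adaptor for large-scale model training. arXiv:2407.04480.

[2] F. Seide, H. Fu, J. Droppo, G. Li, D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech, 2014.

[3] S. U. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.

[4] S. P. Karimireddy, Q. Rebjock, S. U. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.

[5] I. Fatkhullin, A. Tyurin, P. Richtárik. Momentum provably improves error feedback! NeurIPS, 2023.

[6] B. Li, S. Zheng, P. Raman, A. Shrivastava, G. B. Giannakis. Contractive error feedback for gradient compression. arXiv:2312.08538.

[7] I.-V. Modoranu et al. MicroAdam: Accurate adaptive optimization with low space overhead and provable convergence. NeurIPS, 2024.

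[8] B. Elesedy, M. Hutter. U-Clip: On-average unbiased stochastic gradient clipping. arXiv:2302.02971.

[9] R. Islamov, S. Horváth, A. Lucchi, P. Richtárik, E. Gorbunov. Double momentum and error feedback for clipping with fast rates and differential privacy. arXiv:2502.11682.

[10] N. Kornilov et al. Sign operator for coping with heavy-tailed noise in non-convex optimization. arXiv:2502.07923.

[11] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[12] J. Zhang et al. Why are adaptive methods good for attention models? NeurIPS, 2020.

[13] Z. Guo, Y. Xu, W. Yin, R. Jin, T. Yang. A novel convergence analysis for algorithms of the Adam family and beyond. arXiv:2104.14840.

[14] J. F. C. Kingman. Some inequalities for the queue GI/G/1. Biometrika, 1962.

[15] E. Meron, M. Feder. Finite-memory universal prediction of individual sequences. IEEE Transactions on Information Theory, 2004.

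[16] D. Alistarh et al. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.

[17] K. Mishchenko, B. Wang, D. Kovalev, P. Richtárik. IntSGD: Adaptive floatless compression of stochastic gradients. arXiv:2102.08374.

[18] P.-O. Bonin. Error diffusion replaces latent weights: Training binary-weight language models on a few bits of dithered state. arXiv:2610.34566.

## Appendix A: Detailed Theoretical Analysis

### A.1 Auxiliary Lemmas

Put $\lambda=1/(2000\kappa)$ and $\tau=L\eta c_u/\gamma=10^{-3}/\sqrt\kappa$. The choices (5) give
$$\sigma^qB^{1-q}\le\nu\le\lambda r,\qquad \gamma B\le\min\{N\nu,\lambda r\},\qquad \gamma\sqrt d\,r\le\lambda\nu.\tag{8}$$
A bar denotes an average over nodes. Set $z_0^n=e_0^n$ and
$$\mu_k=\nabla f(\theta_k),\qquad \chi_k=(|\mu_k|-r)^+,\qquad b_k^n=B^{1-q}\,\mathbb E_k|\xi_k^n|^q,\qquad A_k=\frac1N\sum_n|z_k^n|.$$
Then $\|b_k^n\|_1\le\nu$. For $k<0$, let $\mu_k=\chi_k=\tilde g_k=0$. Define
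$$S_\theta=\sum_{k<T}\mathbb E\mathcal H(\mu_k),\qquad S_\chi=\sum_{k<T}\mathbb E\|\chi_k\|_1.$$
Since $r(|t|-r)^+\le H(t)$, we have $rS_\chi\le S_\theta$.

The symbol $c_0$ denotes a finite quantity that may change from line to line. It does not depend on $T$, and it is zero when the buffers start at zero. Messages are bounded, so the iterates are bounded on a finite horizon and all sums below are finite.

The first lemma bounds each message in terms of the mean gradient. It uses the $2$-Lipschitz function $\Gamma(t)=t-(|t|-r)^+$.

**Lemma 1.** *For each node $n$ and sign $\varsigma\in\{\pm1\}$, there are vectors $\Phi_k^{n,\varsigma}$ and martingale differences $\zeta_k^{n,\varsigma}$ such that, element-wise,*
$$\varsigma y_k^n\ge\Gamma(\varsigma\mu_k)-\frac\nu{\sqrt d}-2b_k^n+\zeta_k^{n,\varsigma}+\Phi_k^{n,\varsigma}-\Phi_{k+1}^{n,\varsigma}.$$
*They satisfy $|\Phi_k^{n,\varsigma}|\le2|z_k^n|$ and $\mathbb E_k(\zeta_k^{n,\varsigma})^2\le18Bb_k^n$. The $\zeta_k^{n,\varsigma}$ are conditionally independent across nodes.*

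The proof is in Sec. B.1.

**Lemma 2.** $\ \gamma^2\sum_{k=1}^T\mathbb E\|A_k\|^2\le8\lambda^2S_\theta+5\lambda T\nu^2+c_0.$

The proof is in Sec. B.2.

**Lemma 3.** *In either case of Theorem 2, there is a unimodal probability sequence $(\omega_j)_{j\ge0}$ with $\max_j\omega_j\le\gamma$ and $\sum_jj^2\omega_j\le8/\gamma^2$ for which the following holds. With $u_k=\sum_j\omega_j\tilde g_{k-j}$, there are vectors $x_k$ and $P_k\in[c_l/2,3c_u/2]^d$ such that*
$$x_0=\theta_0,\qquad x_{k+1}=x_k-\eta P_k\circ u_k,\qquad L\|x_k-\theta_k\|\le\tau\|u_k\|.$$

The proof is in Sec. B.3. Write
$$w_k=\nabla f(x_k),\qquad S_x=\sum_{k<T}\mathbb E\mathcal H(w_k),\qquad S_u=\sum_{k<T}\mathbb E\|u_k\|^2.$$
Since $\sqrt H$ is $1$-Lipschitz and $\|w_k-\mu_k\|\le\tau\|u_k\|$,
$$S_\theta\le2S_x+2\tau^2S_u.\tag{9}$$

**Lemma 4.** *There are vectors $D_k\ge0$ such that, element-wise,*
$$w_ku_k\ge\tfrac14H(w_k)-D_k,\qquad u_k^2\le36H(w_k)+3D_k,\tag{10}$$
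*and $S_D:=\sum_{k<T}\mathbb E\|D_k\|_1$ satisfies*
$$S_D\le25\lambda S_x+221\tau^2S_u+98L\Delta/\gamma+128T\nu^2+c_0.\tag{11}$$

The proof is in Sec. B.4.

### A.2 Convergence Guarantee of SGD and Adam-family Optimizers

*Proof of Theorems 1 and 2.* SGD falls under case 2 of Theorem 2, so we prove that theorem.

By (10), $S_u\le36S_x+3S_D$. Insert this into (11). Since $25\lambda+7956\tau^2\le0.021/\kappa$ and $663\tau^2\le0.001$, we obtain
$$S_D\le\frac{S_x}{40\kappa}+\frac{100L\Delta}\gamma+130T\nu^2+c_0.\tag{12}$$

We have $L\eta P_{k,i}/2\le\tau$. By (10), $w_ku_k-\tau u_k^2\ge\frac15H(w_k)-\frac43D_k$. Smoothness therefore gives
$$\begin{aligned}
f(x_{k+1})&\le f(x_k)-\eta\sum_iP_{k,i}\big(w_{k,i}u_{k,i}-\tau u_{k,i}^2\big)\\
&\le f(x_k)-\frac{\eta c_l}{10}\mathcal H(w_k)+2\eta c_u\|D_k\|_1.
\end{aligned}$$
Summing over $k$ yields $S_x\le10^4\kappa^{3/2}L\Delta/\gamma+20\kappa S_D$.

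Let $\Psi=\kappa^{3/2}L\Delta/\gamma+\kappa T\nu^2$. Using (12), (10) and (9), we get in turn
$$S_x\le24000\Psi+c_0,\quad S_D\le730\Psi+c_0,\quad S_u\le10^6\Psi+c_0,\quad S_\theta\le5\cdot10^4\Psi+c_0.$$
For $T\ge T_*$, we have $\Psi/T\le1.25\cdot10^{-6}\epsilon^2$. This proves the first bound in (6). It also proves the momentum bound, because $u_k=m_k$ in case 1 (Sec. B.3).

Finally, $\mathcal H(x)\ge\|x\|\min\{\|x\|,r\}$ and $\epsilon\le r$. Hence $\|x\|\le\epsilon/4+4\mathcal H(x)/\epsilon$, which gives the second bound in (6). Nonzero initial buffers add $c_0/T$. The stated order of $T_*$ follows from $B/(N\nu)\le\Lambda/N+\mathcal M$. ∎

### A.3 Lower Bounds on the Error Memory

Both constructions use only the first coordinate. We may therefore take $d=1$ and $\theta_0=0$.

*Proof of Theorem 3(a).* Suppose that $m:=2^{p+p_e}\le\sigma/(2\epsilon)$. Define two objectives by
$$f_\pm'(\theta)=\operatorname{clip}_\epsilon(L\theta)\pm\epsilon.$$
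Both are $L$-smooth, with initial gap $\epsilon^2/(2L)\le\Delta$.

Fix a history of messages and states. It determines $c=\operatorname{clip}_\epsilon(L\theta_k)$ and each node's encoding map. Consider one node. Among $m+1$ equally spaced points spanning $[c-\sigma,c+\sigma]$, two points $x<x'$ give the same message and state. They satisfy $x'-x\ge2\sigma/m\ge4\epsilon$.

Under $f_\pm$, let this node independently draw
$$g=\begin{cases}x'&\text{with probability }\frac14\pm\frac{\epsilon}{x'-x},\\ x&\text{with probability }\frac14\mp\frac{\epsilon}{x'-x},\\ 2c-\frac{x+x'}2&\text{with probability }\frac12.\end{cases}$$
The mean is $c\pm\epsilon=f'_\pm(\theta_k)$. Since $|g-c|\le\sigma$, the variance is at most $\sigma^2$ and $|g|\le\sigma+\epsilon$. Assumption 2 thus holds for every $q\le2$.

The next message and state have the same conditional law under both objectives. By induction, the whole history has the same law, and so does $\hat\theta$. But $|f_+'|+|f_-'|\ge2\epsilon$ everywhere. One of the two objectives therefore has $\mathbb E|f'(\hat\theta)|\ge\epsilon$. ∎

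*Proof of Theorem 3(b).* Put $m=2^{p_e}$, $a=2\epsilon$ and $\pi=(4a/\sigma)^{q/(q-1)}$. Suppose that the claimed inequality fails, so that
$$2^{p+1}m^2\pi\le1.\tag{13}$$
Let $f_+'(\theta)=\min\{a,(a+L\theta)^+\}$ and $f_-(\theta)=f_+(-\theta)$. Both are $L$-smooth, with initial gap $a^2/(2L)\le\Delta$. We have $f_+'=a$ on $[0,\infty)$ and $f_-'=-a$ on $(-\infty,0]$.

Under the constant input $a$, the state follows a fixed map on $m$ points. We distinguish two cases according to the cycles of this map.

*Case 1: the messages on some cycle have a nonpositive sum.* Repeat this cycle indefinitely, and take a position where the partial sum of messages is largest. Starting from that position, all partial sums are nonpositive. Start every node there, and use $f_+$ without noise. By induction, $\theta_k\ge0$ and the input stays equal to $a$. Thus $|f_+'(\theta_k)|=2\epsilon$ for all $k$.

*Case 2: every cycle has message sum at least $1$.* The numbers $y-1/m$ then have a nonnegative sum on every cycle. As in Case 1, some state on a cycle makes all their partial sums nonnegative. Start every node in this state.

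Use $f_-$ with noise $\xi_k^n=2a(1-J_k^n/\pi)$, where the $J_k^n$ are i.i.d. Bernoulli$(\pi)$. The noise has mean zero, and
$$(\mathbb E|\xi|^q)^{1/q}\le2a(1+\pi^{1/q-1})\le\sigma.$$
While $\theta_k\le0$, a node receives input $a$ whenever $J_k^n=0$.

From any state, a run of inputs $a$ consists of complete cycles and at most $m-1$ other steps. A step with $J=1$, together with the run that follows it, thus contributes at least $-m(2^{p-1}+1/m)\ge-2^pm$ to the sum of $y-1/m$. Hence, if $\theta_0,\dots,\theta_{k-1}\le0$,
$$\sum_{j<k}\bar y_j\ge\frac km-2^pm\sum_{j<k}\bar J_j.\tag{14}$$

The running averages of $\bar J_j$ form a nonnegative reversed martingale with mean $\pi$. By Doob's maximal inequality, with probability at least $1/2$ they are all at most $2\pi$. On this event, (13) makes the right side of (14) nonnegative. Induction then gives $\theta_k\le0$ for all $k$. Consequently $\mathbb E|f_-'(\theta_k)|\ge a/2=\epsilon$ for all $k$. ∎

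## Appendix B: Proofs of Auxiliary Lemmas

We first record two inequalities used for Lemmas 1 and 2. Fix a node and a coordinate, and omit their indices. Define
$$W_k=(|z_k|-R)^+,\qquad Y_k=(W_k-r)^+=(|z_k|-4r)^+,\qquad W^\circ=(|h_k-y_k|-R)^+.$$
Then $W_{k+1}=\min\{W^\circ,B\}$. By (2), the rounding error $\rho_k=e_k-z_k$ satisfies
$$|\rho_k|\le\min\big\{r,\ \nu/\sqrt d+r(Y_k/B)^{q-1}\big\}.$$
In particular, $|h_k|\le|z_k+\xi_k|+2r+\chi_k$. Condition (1) gives $W^\circ\le(|h_k|-6r)^+$, so
$$W^\circ\le(|z_k+\xi_k|-4r)^++\chi_k.\tag{15}$$

For $a\in\{q,2\}$, define the convex $1$-Lipschitz functions
$$K_a(x)=\int_0^{x^+}\min\{1,(t/B)^{a-1}\}\,dt,\qquad F_a(x)=K_a(|x|-4r).$$
The integrand is nondecreasing and subadditive. Hence
$$|F_a'(x)-F_a'(x')|\le2\min\{1,(|x-x'|/B)^{a-1}\}\le2(|x-x'|/B)^{q-1}.$$
A first-order expansion and $\mathbb E_k\xi_k=0$ now give
$$\mathbb E_kF_a(z_k+\xi_k)-F_a(z_k)\le2b_k.\tag{16}$$

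### B.1 Proof of Lemma 1

Set $\Phi_k=\varsigma z_k-K_q(W_k)$ and $\phi(x)=\varsigma x-F_q(x)$. Clearly $|\Phi_k|\le2|z_k|$.

The overflow $o=h_k-y_k-z_{k+1}$ has magnitude $(W^\circ-B)^+$. Since $K_q'=1$ beyond $B$, we have $K_q(W^\circ)=K_q(W_{k+1})+|o|$. Using (15),
$$\begin{aligned}
\varsigma y_k+\Phi_{k+1}&=\varsigma h_k-\varsigma o-K_q(W_{k+1})\\
&\ge\varsigma h_k-K_q(W^\circ)\\
&\ge\phi(z_k+\xi_k)+\Gamma(\varsigma\mu_k)-|\rho_k|.
\end{aligned}$$
The left side is also at least $-2R-2(R+B)\ge-6B$, while $\phi(z_k)+\Gamma(\varsigma\mu_k)\le R+B+r\le3B$. Combining the two lower bounds gives
$$\varsigma y_k+\Phi_{k+1}\ge\phi(z_k)+\Gamma(\varsigma\mu_k)-|\rho_k|+\psi,\tag{17}$$
where $\psi=\max\{\phi(z_k+\xi_k)-\phi(z_k),-9B\}$.

By (16), $\mathbb E_k\psi\ge-2b_k$. The function $\phi$ is $2$-Lipschitz and at most $4r+B\le3B$, and $\phi(z_k)\ge-4B$. Thus $|\psi|\le\min\{2|\xi_k|,9B\}$, and
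$$\mathbb E_k\psi^2\le2^q(9B)^{2-q}\,\mathbb E_k|\xi_k|^q\le18Bb_k.$$
Finally,
$$\phi(z_k)-\Phi_k=K_q(W_k)-K_q(Y_k)\ge r(Y_k/B)^{q-1}\ge|\rho_k|-\nu/\sqrt d.$$
Substitute this into (17), and take $\zeta_k=\psi-\mathbb E_k\psi$. Given the history, $\zeta_k$ depends only on the node's own noise, which gives the independence. ∎

### B.2 Proof of Lemma 2

For $t\in[0,B]$, put $\varphi(t)=\mathbb E_k(W_{k+1}-t)^+$ and $\varphi_0(t)=(Y_k-t)^+$. By (15),
$$\varphi(t)-\varphi_0(t)\le\chi_k+\big[\mathbb E_k(|z_k+\xi_k|-4r-t)^+-(|z_k|-4r-t)^+\big].$$
The bracket is nonnegative by Jensen's inequality. Since $\int_0^B(x-t)^+dt=BK_2(x)$, inequality (16) yields
$$\int_0^B(\varphi-\varphi_0)^+dt\le B(\chi_k+2b_k).\tag{18}$$

*One node.* From (18), $\mathbb E_kW_{k+1}^2/2\le Y_k^2/2+B(\chi_k+2b_k)$. Also $W_{k+1}^2/2\ge Y_{k+1}^2/2+rY_{k+1}$. Summing over iterations and coordinates gives
$$\sum_{k=1}^T\mathbb E\|Y_k^n\|_1\le S_Y:=\frac Br(S_\chi+2T\nu)+c_0.$$

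*Two nodes.* Mark the quantities of a second node with primes. Let $G_k=\int_0^B(Y_k-t)^+(Y_k'-t)^+dt$. Using conditional independence and splitting the integral at $t=r$,
$$\int_0^B\varphi\varphi'\,dt=\mathbb E_k\int_0^B(W_{k+1}-t)^+(W_{k+1}'-t)^+dt\ge\mathbb E_k[rY_{k+1}Y_{k+1}'+G_{k+1}].$$
For an upper bound, use
$$\varphi\varphi'\le\varphi_0\varphi_0'+(\varphi-\varphi_0)^+\varphi'+(\varphi'-\varphi_0')^+\varphi,\qquad \varphi\le\min\{B,\ r+\mathbb E_kY_{k+1}\},$$
and the corresponding bound on $\varphi'$. With (18), these give
$$\mathbb E_k[rY_{k+1}Y'_{k+1}+G_{k+1}]\le G_k+2B^2\chi_k+2Bb_k(r+\mathbb E_kY_{k+1}')+2Bb_k'(r+\mathbb E_kY_{k+1}).$$
Summing over iterations and coordinates, we obtain for $n\ne n'$
$$\sum_{k=1}^T\mathbb E\langle Y_k^n,Y_k^{n'}\rangle\le\frac{2B^2}rS_\chi+4B\nu T+\frac{4B\nu}rS_Y+c_0.$$

*All nodes.* The diagonal terms satisfy $\|Y_k^n\|^2\le B\|Y_k^n\|_1$. By (8) and $rS_\chi\le S_\theta$,
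$$\begin{aligned}
\gamma^2\sum_{k=1}^T\mathbb E\|\bar Y_k\|^2&\le\gamma^2\left[\Big(\frac BN+\frac{4B\nu}r\Big)S_Y+\frac{2B^2}rS_\chi+4B\nu T\right]+c_0\\
&\le4\lambda^2S_\theta+(2\lambda+12\lambda^2)T\nu^2+c_0.
\end{aligned}$$
Since $A_k\le\bar Y_k+4r$, we have $\gamma^2\|A_k\|^2\le2\gamma^2\|\bar Y_k\|^2+32\lambda^2\nu^2$. The claim follows from $56\lambda\le1$. ∎

### B.3 Proof of Lemma 3

In case 1, take $\omega_j=\gamma(1-\gamma)^j$. Then $u_k=m_k$, and we set $x_k=\theta_k$ and $P_k=v_k$. This sequence has second moment at most $2/\gamma^2$.

In case 2, set $u_0=0$, $v_{-1}=v_0$ and
$$u_{k+1}=(1-\gamma)u_k+\gamma m_k,\qquad x_k=\theta_k+\frac\eta\gamma v_{k-1}\circ u_k.$$
Substituting $m_k=u_k+(u_{k+1}-u_k)/\gamma$ into (4) gives the required recursion with
$$P_k=v_k-\frac{v_k-v_{k-1}}\gamma\in[c_l/2,3c_u/2]^d.$$
The bound on $\|x_k-\theta_k\|$ follows from the definition of $\tau$.

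Here $\omega$ is the law of $1+X+X'$, where $X$ and $X'$ are independent geometric variables on $\{0,1,\dots\}$ with parameters $\gamma$ and $\beta_1\ge\gamma$. Its largest value is at most $\gamma$. It is a convolution of log-concave sequences, so it is unimodal. Both $1+X$ and $X'$ have second moment at most $2/\gamma^2$, so their sum has second moment at most $8/\gamma^2$. ∎

### B.4 Proof of Lemma 4

*Step 1: decomposition into windows.* All integrals below run over $0<t<\max_j\omega_j$, an interval of length at most $\gamma$. By unimodality, $I_t=\{j:\omega_j>t\}$ is an integer interval $\{j_t^-,\dots,j_t^+\}$, and $\omega_j=\int\mathbf 1\{j\in I_t\}\,dt$. The average of $j^2$ over $I_t$ is at least $(j_t^+)^2/3$. Hence
$$\int|I_t|\,dt=1,\qquad \int\sqrt{|I_t|/\gamma}\,dt\le1,\qquad \int|I_t|\big(1+\gamma^2(j_t^+)^2\big)\,dt\le25.\tag{19}$$

Set $\zeta_k=0$ for $k<0$, and define the vectors
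$$Z_{k,t}=\max_{\varsigma}\Big|\sum_{j\in I_t}\bar\zeta^{\varsigma}_{k-j}\Big|,\qquad Z_k=\int Z_{k,t}\,dt,$$
$$C_k=\sum_{j\le k}\omega_j\Big(\frac\nu{\sqrt d}+2\bar b_{k-j}\Big)+2\int\big(A_{(k-j_t^+)^+}+A_{(k+1-j_t^-)^+}\big)\,dt.$$
Average Lemma 1 over nodes, and then over iterations with weights $\omega_j$. The terms $\bar\Phi$ telescope on each $I_t$. For both signs we obtain
$$\varsigma u_k\ge\sum_j\omega_j\Gamma(\varsigma\mu_{k-j})-C_k-Z_k.\tag{20}$$

*Step 2: proof of (10).* For $a\ge0$ and real $t$,
$$a\Gamma(t)\ge\tfrac12H(a)-4(a-t)^2.\tag{21}$$
Indeed, $a\Gamma(t)\ge H(a)-2a|a-t|$, and there are three cases:

- If $a\le2r$, use $2a|a-t|\le a^2/4+4(a-t)^2$ and $a^2\le2H(a)$.
- If $a>2r$ and $t<r$, use $a\le2(a-t)$.
- If $a>2r$ and $t\ge r$, then $a\Gamma(t)=H(a)$.

Define
$$D_k=4\sum_j\omega_j(w_k-\mu_{k-j})^2+(C_k+Z_k)^2+(|w_k|-r)^+(C_k+Z_k).$$
In each coordinate, take $\varsigma=\operatorname{sign}(w_k)$ and multiply (20) by $|w_k|$. Apply (21) and the inequality $\min\{|w_k|,r\}\,x\le\frac14H(w_k)+x^2$ with $x=C_k+Z_k$. This gives the first part of (10).

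If $|w_k|>r$, then $u_k^2\le4R^2\le36H(w_k)$. Otherwise $\Gamma(\varsigma w_k)=\varsigma w_k$ for both signs, so (20) gives
$$|u_k-w_k|\le2\sum_j\omega_j|w_k-\mu_{k-j}|+C_k+Z_k.$$
Then $u_k^2\le3H(w_k)+3D_k$. This proves the second part of (10).

*Step 3: the change of the gradient.* Lemma 3 and smoothness give
$$\|w_{k+1}-w_k\|\le\tfrac32\tau\gamma\|u_k\|,\qquad \|w_k-\mu_k\|\le\tau\|u_k\|,\qquad \|w_0\|^2\le2L\Delta.$$
Insert $w_{(k-j)^+}$ between $w_k$ and $\mu_{k-j}$, and apply the Cauchy–Schwarz inequality. With $V=\frac92\tau^2S_u+2L\Delta/\gamma$, we get
$$\sum_{k<T}\mathbb E\|w_k-\mu_{k-j}\|^2\le\big(\tfrac92\gamma^2j^2+2\big)\tau^2S_u+4jL\Delta\le(1+\gamma^2j^2)V.\tag{22}$$
The first term of $D_k$ therefore contributes at most $36V$ to $S_D$.

*Step 4: the terms with $C_k$.* The first sum in $C_k$ has Euclidean norm at most $3\nu$. Since $A_k\le2B$, every entry of $C_k$ is at most $3\nu+8\gamma B\le11\lambda r$. Hence
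$$\sum_{k<T}\mathbb E\big\langle(|w_k|-r)^+,C_k\big\rangle\le11\lambda S_x.$$
By the Cauchy–Schwarz inequality and Lemma 2,
$$\sum_{k<T}\mathbb E\|C_k\|^2\le18T\nu^2+32\gamma^2\sum_{k=1}^T\mathbb E\|A_k\|^2+c_0\le19T\nu^2+\tfrac12\lambda S_\theta+c_0.$$
The terms containing $A_0$ are included in $c_0$. For each $t$, there are at most $2(j_t^++1)$ of them, and this count is integrable by (19).

*Step 5: the terms with $Z_k$.* Martingale orthogonality, independence across nodes, Lemma 1 and (8) give
$$\mathbb E_{(k-j_t^+)^+}\|Z_{k,t}\|^2\le\frac{36B\nu|I_t|}N\le\frac{36\nu^2|I_t|}\gamma.\tag{23}$$
By (19) and the Cauchy–Schwarz inequality, $\mathbb E\|Z_k\|^2\le\int\mathbb E\|Z_{k,t}\|^2/|I_t|\,dt\le36\nu^2$.

The weight $(|w_k|-r)^+$ is correlated with $Z_{k,t}$. We compare it with a quantity known at the start of the window:
$$(|w_k|-r)^+\le\chi_{k-j_t^+}+|w_k-\mu_{k-j_t^+}|.$$
Apply (23) conditionally to the first term, and Young's inequality to the second:
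$$\mathbb E\big\langle(|w_k|-r)^+,Z_{k,t}\big\rangle\le6\nu\sqrt{\frac{|I_t|}\gamma}\,\mathbb E\|\chi_{k-j_t^+}\|_1+\frac{|I_t|}2\mathbb E\|w_k-\mu_{k-j_t^+}\|^2+\frac{18\nu^2}\gamma.$$
Sum over $k$ and integrate over $t$. By (19), (22) and $\nu S_\chi\le\lambda S_\theta$,
$$\sum_{k<T}\mathbb E\big\langle(|w_k|-r)^+,Z_k\big\rangle\le6\lambda S_\theta+\tfrac{25}2V+18T\nu^2.$$

*Step 6: conclusion.* Add the bounds of Steps 3–5, using $(C_k+Z_k)^2\le2C_k^2+2Z_k^2$:
$$S_D\le49V+11\lambda S_x+7\lambda S_\theta+128T\nu^2+c_0.$$
Substituting (9) and the definition of $V$ gives (11). ∎
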